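# Label Degree: Limits on Kernel Regression and Its Polynomial Corrections in Noisy Random-Filter Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds that hold for every kernel usually concern a surrogate loss or exact representation. We bound classification error itself, by restricting how a learner uses the labels and leaving its features arbitrary. A learner has *label degree* $r$ if it predicts the sign of a degree-$r$ polynomial in the training labels, with coefficients that depend on the images in any way. Ridge regression with any kernel has $r=1$.

Our labels are an arbitrary function of the noisy responses of random Gaussian filters to $k$ patches of dimension $d$. Take any sub-Gaussian image distribution and let $d\to\infty$ with the other parameters fixed. We prove that $d^\kappa$ samples and label degree $r$ do no better, in expected error, than a polynomial threshold function of degree $r\lfloor\kappa\rfloor$ in the responses, chosen knowing the Gram matrix of the test patches. The bound is attained for Gaussian images, one filter, non-integer $\kappa$ and a nondegenerate labeling rule.

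We apply this to Gaussian images labeled by the sign of their strongest response, with noise level $k^{-3}$, $k\to\infty$ and $k\le d^{1/20}$. A one-filter max-pooling network reaches vanishing error after one gradient step on $k^7d$ samples. Every learner of fixed label degree $r$ has expected error at least $1/2-o(1)$ up to $d^{(\log k)/(40r)}$ samples. Finally, for Gaussian images and fixed parameters, the $r=1$ bound holds for *every* training rule over any $d^\kappa$ fixed polynomial features of degree at most $d^{c}$, where $c=c(\kappa)>0$.

## 1 Introduction

Why do convolutional neural networks (CNNs) classify images better than kernel methods? Karp et al. [2021] proposed *local signal adaptivity*: a trained network finds the patch that determines the label and suppresses the others, which fixed features cannot do. They proved this for one network against its own neural tangent kernel (NTK) with $O(1)$ channels. They also explained why the natural goal, a lower bound for all kernels in classification error, is hard. If both the features and the coefficients are unrestricted, strong bounds of this kind would settle open problems about threshold circuits [Kamath et al., 2020].

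We study a different resource. Whatever its kernel, ridge regression is linear in the training labels. A network that learns its filter is not, because the labels determine the filter and the filter then passes through a nonlinearity. We ask how much nonlinearity in the labels is needed to classify well, and how far extra samples can replace it.

**Our setting:** An image has $k$ patches of dimension $d$. Unknown random Gaussian filters are applied to each patch, and the responses receive a little Gaussian noise. An arbitrary rule turns them into a label. A learner of *label degree* $r$ outputs the sign of a polynomial of degree $r$ in the training labels. We assume no invariance, smoothness, margin or bound on precision for its dependence on the images.

**Our result:** *Label degree and the sample exponent multiply.* Let $e_p$ be the least error of a degree-$p$ polynomial threshold function that is handed the filter responses. For Gaussian images, with all parameters other than $d$ fixed, every learner of label degree $r$ with $d^\kappa$ samples has, with high probability,
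$$\text{classification error}\ \ge\ e_{\,r\lfloor\kappa\rfloor}-o(1).$$
For one filter, non-integer $\kappa$ and a nondegenerate rule, this is exactly the optimal error (Theorem 3). The lower bound comes from a non-asymptotic inequality for *any* training and test images (Theorem 2). It is informative when the training images are nearly orthogonal to the test patches, and it allows non-Gaussian backgrounds and overlapping patches.

We deduce that finding the strongest patch of a Gaussian image separates a trained CNN from ridge regression with every kernel, and from every learner of bounded label degree. The gap is superpolynomial in samples, and it is between vanishing error and chance (Theorems 1 and 4).

**Scope:** The label-degree bounds need positive noise, although it may be polynomially small. They also need the images to be independent of the filters, so our task differs from the planted one of Karp et al. Support vector machines and logistic regression need not have bounded label degree. We cover them on Gaussian images when the features are polynomials of degree up to a small power of $d$ (Theorem 5). With completely arbitrary kernels, these two methods remain open.

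## 2 Related work

**Local signal adaptivity.** Karp et al. [2021] give a constant-error lower bound for a convolutional NTK of constant width. Lahoti et al. [2024] use a related task to obtain polynomial sample gaps between convolutional, locally connected and fully connected networks under equivariant training.

**Classification vs. regression.** Estimators linear in the labels are a classical benchmark for adaptivity [Donoho and Johnstone, 1998], including that of neural networks [Suzuki, 2019, Suzuki and Akiyama, 2021]. In high dimension, rotation-invariant kernels with $d^\kappa$ samples fit only low-degree polynomials [Ghorbani et al., 2021, Mei et al., 2022, Donhauser et al., 2021]. Dimension arguments cover all kernels [Allen-Zhu and Li, 2019, Kamath et al., 2020, Hsu, 2025]. These results concern square loss, and Daniely and Malach [2020] concerns hinge loss. Such bounds do not control the sign. For example, a halfspace is far in square loss from all polynomials of bounded degree, but it is the sign of a linear one.

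**Kernel lower bounds for the sign.** Barzilai [2026] separates gradient-trained networks from all feature maps that represent a class *exactly*. When a constant error is allowed, the known general lower-bound methods are at best logarithmic in the size of the sign matrix [Bindua et al., 2026]. We do not improve those methods. To our knowledge, Theorem 4 is the first superpolynomial separation, at constant classification error, of a gradient-trained network from ridge regression with arbitrary kernels.

**Polynomials in the labels.** Polynomial dependence on the labels appears in label-aware tangent kernels [Chen et al., 2020] and in finite-width corrections to the kernel regime [Naveh et al., 2021]. The low-degree method for estimation [Schramm and Wein, 2022] bounds the degree in all of the data and measures square loss. We bound the degree in the labels only.

**Polynomial threshold functions.** Lemma 2 adapts the idea that repeated random restrictions make a polynomial nearly constant relative to its mean [Kabanets et al., 2017]. Lemma 4 and Theorem 5 use the strong anti-concentration of Kane [2011]. Diakonikolas et al. [2025] combined that tool with derivatives in a random direction to rule out polynomial threshold tests. Their polynomial is fixed before the hidden direction is drawn, whereas in Theorem 5 it is chosen afterwards from a large space.

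## 3 Problem setup

**Relevant problem parameters.** An image is a matrix $X\in\mathbb R^{k\times d}$ whose rows $X_i$ are its patches. The filter matrix $W\in\mathbb R^{d\times s}$ has independent $\mathcal N(0,1/d)$ entries. The rule $h:\mathbb R^{k\times s}\to\{\pm1\}$ is any measurable function, and $\delta>0$ is the noise level.

**Data distribution.** Images are independent of $W$. The label of $X$ is
$$y=h(XW+\delta Z),$$
where $Z$ is a fresh standard Gaussian matrix. The learner receives $(X^{(j)},y_j)_{j\le n}$ and a test image $x$. Except in Theorem 2, the images are i.i.d.

We call images *Gaussian* if their entries are independent $\mathcal N(0,1)$. We call them *$K$-sub-Gaussian* if $\Pr[|\langle X_i,u\rangle|>t]\le2e^{-t^2/K^2}$ for all $i$, all $t>0$ and all unit $u$. This allows any dependence between patches.

**The strongest-response task.** Here $s=1$, $\delta=k^{-3}$, and
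$$h_\star(t)=\operatorname{sign}\big(\max_it_i+\min_it_i\big).$$
The label is the sign of the response of largest magnitude. For Gaussian images this response is about $\sqrt{2\log k}$. The relative size of the background is thus about $1/\sqrt{2\log k}$, compared with $\log k/\sqrt k$ in Karp et al.

**Remark.** No all-kernel bound can hold for the exact distribution of Karp et al. There the signal patch is almost surely the only patch of norm one. The kernel that takes the inner product of those patches classifies perfectly from one example.

**Label degree.** A learner has label degree $r\ge1$ if its prediction at $x$ is $\operatorname{sign}G(y_1,\dots,y_n)$, where $G$ is a polynomial of degree at most $r$. Its coefficients are arbitrary measurable functions of the training images, of $x$, and of an independent random seed. Since $y_j^2=1$, we take $G$ to be multilinear.

Degree one includes kernel ridge regression, kernel gradient flow on the square loss, and nearest-neighbor votes. The kernel may be an NTK of any width and depth, or may be learned from unlabeled images. A kernel average $\sum_jy_jK_y(X^{(j)},x)$ with $K_y$ quadratic in the labels has degree three. A fixed number of square-loss gradient steps on a network of fixed depth with polynomial activations has bounded degree, at any width.

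**Additional notation.** We set $\operatorname{sign}(0)=-1$. Logarithms are natural, and tensor norms are Euclidean. We write $\mathrm{err}$ for the test error given $W$, the training data and the seed. For a $k\times k$ covariance $\Sigma$, let $T\in\mathbb R^{k\times s}$ have independent $\mathcal N(0,\Sigma)$ columns, and define
$$e_p(\Sigma)=\inf_{\deg Q\le p}\Pr[\operatorname{sign}Q(T)\ne h(T+\delta Z)],\qquad e_p=e_p(I).$$

## 4 Neural network results

As in Karp et al., the network has two channels with tied filters $v$ and $-v$. We use max-pooling:
$$f_v(X)=\max_i\langle v,X_i\rangle-\max_i\langle -v,X_i\rangle .$$
Draw $v_0$ uniformly from the sphere of radius $d^{-2}$. Obtain $v_1$ by one gradient step of size one on the average logistic loss of $n$ samples.

**Theorem 1.** *On the strongest-response task with Gaussian images, $2\le k\le d^{1/20}$ and $n=k^7d$, the classifier $\operatorname{sign}f_{v_1}$ has expected error $O(k^{-1/2})$.*

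The proof is in Appendix A. The first gradient already points along the filter, a familiar mechanism [Ba et al., 2022, Lahoti et al., 2024]. In fact $v_1$ is affine in the labels, and the nonlinearity in the labels comes only from pooling. The next section shows that no polynomial of bounded degree can replace it.

## 5 Kernel results

Let $P_x$ be the orthogonal projection onto the span of the patches of $x$.

**Theorem 2** (Main result). *For each $r\ge1$ there is $\gamma_r\in(0,1)$ with the following property. Fix any $h$, any $\delta>0$, any training images and any test image $x$. Let $\rho>0$ satisfy $\|X^{(j)}P_x\|\le\rho\sqrt d$ for all $j$. For an integer $q\ge0$ and $\varepsilon\in(0,0.1]$, put*
$$\theta=\frac{3\rho\sqrt s\,\log(n/\varepsilon)}{\delta},\qquad \eta=20\big(\varepsilon+\sqrt n\,\theta^{q+1}+\theta^{\gamma_r}\big).$$
*Then every learner of label degree $r$ misclassifies $x$ with probability at least*
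$$e_{rq}(xx^\top/d)-\eta,$$
*where the probability is over $W$, the label noise and the seed.*

For random images, $\rho$ is about $d^{-1/2}$. This gives the following law.

**Theorem 3.** *Fix $k,s,h,r,K$, $\delta>0$ and $\kappa>0$. Let $q=\lfloor\kappa\rfloor$, $n\le d^\kappa$ and $d\to\infty$.*

*(a) For $K$-sub-Gaussian images, every learner of label degree $r$ has*
$$\mathbb E\,\mathrm{err}\ge\mathbb E_x\,e_{rq}(xx^\top/d)-o(1).$$

*(b) For Gaussian images there is $c>0$ such that, for large $d$, every such learner has $\mathrm{err}\ge e_{rq}-d^{-c}$ with probability at least $1-d^{-c}$.*

*(c) Suppose the images are Gaussian, $s=1$, $\kappa$ is not an integer and $n=\lfloor d^\kappa\rfloor$. Suppose the rule is nondegenerate, meaning that $t\mapsto\mathbb E\,h(t+\delta Z)$ has a nonzero Hermite component in each degree $1,\dots,q$. Then some learner of label degree $r$ has $\mathbb E\,\mathrm{err}\to e_{rq}$.*

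By (b) and a union bound, the lower bound survives any label-dependent choice among $o(d^c)$ such learners. This covers cross-validation over a grid of kernels and ridge parameters of that size.

As an illustration, let $k=s=1$, let $h$ change sign exactly $m$ times, and let $\delta$ be small. A polynomial of degree below $m$ is wrong on almost all of one of the $m+1$ intervals. So small error requires $r\lfloor\kappa\rfloor\ge m$.

**Theorem 4** (Separation). *Fix $r$, and let $k\to\infty$ with $k\le d^{1/20}$. On the strongest-response task with Gaussian images, every learner of label degree $r$ with*
$$n\le d^{(\log k)/(40r)}$$
*has $\mathbb E\,\mathrm{err}\ge\frac12-o(1)$. The same holds for $K$-sub-Gaussian images with $K$ fixed and $\mathbb E\|xx^\top/d-I\|\to0$.*

For $k=\lfloor d^{1/20}\rfloor$ and Gaussian images, the CNN uses at most $d^{1.35}$ samples. Ridge regression needs $d^{\Omega(\log d)}$, whatever its kernel.

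The proofs are in Appendix B. Theorem 2 has three steps.

**Revealing most of the filter.** We condition on the part of $W$ orthogonal to the test patches. What remains is the response $T=xW$, which determines the law of the test label. It moves each training response only slightly.

**Making the label probabilities polynomial.** The noise makes each label probability analytic in $T$. Cutting its Taylor series at degree $q$ changes the joint law of the labels by about $\sqrt n\,\theta^{q+1}$ in total variation.

**Making the labels polynomial.** Polynomial means do not by themselves control the sign of $G$, which may depend on exact cancellations at many scales. We freeze most labels at values independent of $T$ and put all of the dependence on a sparse random set. A martingale argument shows that replacing the labels in that set by their means rarely changes the sign. What remains is a polynomial of degree $r$ in polynomials of degree $q$.

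**Other training rules.** Our last result restricts the features and leaves the use of the labels free.

**Theorem 5.** *Fix $k,s,h$, $\kappa>0$ and $\delta\ge0$, and let the images be Gaussian. There is $c=c(\kappa)>0$ such that the following holds as $d\to\infty$. Let $V$ be a space of dimension at most $d^\kappa$, chosen independently of $W$, of polynomials of degree at most $d^c$. With probability $1-o(1)$, every $f\in V$ satisfies*
$$\mathrm{err}(\operatorname{sign}f)\ge e_{\lfloor\kappa\rfloor}-o(1).$$

For non-integer $\kappa$ this is attained by the space of all polynomials of degree at most $\lfloor\kappa\rfloor$. The theorem applies to the span of the kernel sections at the training images. It therefore covers every loss and every RKHS-norm penalty, for any kernel of degree at most $d^c$, with no symmetry assumed.

## 6 Conclusion

On noisy random-filter tasks, the classification error of a learner of bounded label degree is limited by the product of that degree and the integer part of its sample exponent. No choice of kernel avoids this limit. In this precise sense, finding a local signal with polynomially many samples requires nonlinearity in the labels.

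Three questions remain. Does Theorem 3 hold with $\delta=0$ for Gaussian images? Does Theorem 4 hold for $r$ of order $\log k$, given that our $\gamma_r$ is exponentially small in $r$? Can support vector machines with arbitrary kernels be treated without proving new circuit lower bounds?

## A Full proofs for Section 4

**Lemma 1.** *If $(t_i,t_i')_{i\le k}$ are i.i.d. centered Gaussian pairs with correlation $\cos\varphi$, where $\varphi\in[0,\pi]$, then $\Pr[h_\star(t)\ne h_\star(t')]\le k^2\varphi/\pi$.*

*Proof.* The signs of the $k^2$ forms $t_i$ and $t_i\pm t_j$ ($i<j$) determine $h_\star$. Each differs between $t$ and $t'$ with probability $\varphi/\pi$. ∎

*Proof of Theorem 1.* Write $w=W$. Condition on $v_0$ and $w$, and assume $\|w\|\ge1/2$, which fails with probability $e^{-\Omega(d)}$. Let $\bar v,\bar w$ be the corresponding unit vectors and put $\alpha=\langle\bar v,\bar w\rangle$. Let $w'$ be the unit vector along $\bar w-\alpha\bar v$.

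Let $D(X)=\nabla_vf_{v_0}(X)$. This is the sum of the two patches with the largest and smallest response to $\bar v$. Its component along $\bar v$ has second moment at most $2k$. Its component along each orthogonal unit vector is $\mathcal N(0,2)$. Hence $\mathbb E\|D\|^2\le4d$.

With $\sigma$ the sigmoid, the update is
$$v_1=v_0+\frac1n\sum_jy_j\,\sigma\big(-y_jf_{v_0}(X^{(j)})\big)D(X^{(j)}).$$
We have $|\sigma(z)-\frac12|\le|z|/4$ and $f_{v_0}=\langle v_0,D\rangle$. So $g=\mathbb E[yD]$ satisfies
$$\mathbb E\|2v_1-g\|\le2d^{-2}+2d^{-1}+2\sqrt{d/n}=O(k^{-7/2}).$$

Let $y'=h_\star(\|w\|Xw'+\delta Z)$ and $g'=\mathbb E[y'D]$. Lemma 1 gives $\Pr[y\ne y']\le k^2|\alpha|$. Both $g$ and $g'$ lie in the span of $\bar v$ and $w'$, where the projection of $D$ has second moment at most $4k$. By Cauchy–Schwarz, $\|g-g'\|\le4k^{3/2}|\alpha|^{1/2}$. Since $\mathbb E|\alpha|^{1/2}\le d^{-1/4}\le k^{-5}$, this is $O(k^{-7/2})$ on average over $v_0$.

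The two selected indices depend only on $X\bar v$, which is independent of $(Xw',y')$. Also $\mathbb Ey'=0$. Therefore $g'=2\mu w'$, where
$$\mu=\mathbb E[y'(Xw')_1]=\frac{\|w\|}{\sqrt{\|w\|^2+\delta^2}}\cdot\frac{\mathbb E\max_i|t_i|}{k}\ge\frac1{2k},\qquad t\sim\mathcal N(0,I_k).$$
The angle between $v_1$ and $w'$ is at most $\pi\|2v_1-g'\|/\|g'\|$, so its mean is $O(k^{-5/2})$. The angle between $w'$ and $w$ has mean $O(d^{-1/2})$. The label noise contributes a further angle of at most $\delta/\|w\|\le2k^{-3}$. Lemma 1 now gives expected error $O(k^{-1/2})$. ∎

## B Full proofs for Section 5

### B.1 Standard facts

Below, $C$ is an absolute constant, $g$ is a standard Gaussian vector, and $f$ is a nonzero polynomial of degree at most $D$, where $D\ge1$.

- **(F1)** $\Pr[|f(g)|\le t\|f\|_{L^2}]\le CDt^{1/D}$ [Carbery and Wright, 2001].
- **(F2)** For each $l\ge0$, $\Pr[\|\nabla^{l+1}f(g)\|>\Lambda\|\nabla^lf(g)\|]\le CD^2/\Lambda$ [Kane, 2011]. This form is stated in Diakonikolas et al. [2025, Section 1.2].
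- **(F3)** If $\zeta$ has independent $\pm1$ coordinates with means in $[-\frac12,\frac12]$, then $\mathbb Ef(\zeta)^4\le36^D(\mathbb Ef(\zeta)^2)^2$ [O'Donnell, 2014, Chapter 10].
- **(F4)** For univariate $f$ and a measurable subset $E$ of an interval $I$, $\sup_I|f|\le(4|I|/|E|)^D\sup_E|f|$. This is the Remez inequality [Borwein and Erdélyi, 1995].
- **(F5)** By Pinsker's inequality, the total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,I)$ is at most $C\|\Sigma-I\|$. For a standard Gaussian $m\times d$ matrix $x$, $\mathbb E\|xx^\top/d-I\|\le2m/\sqrt d$.

### B.2 Replacing biased bits by an affine function of their means

**Lemma 2.** *For each $r\ge1$ there is $\gamma_r\in(0,1)$ with the following property. For every $n$ and $\beta\in(0,\frac12]$ there is a random affine map $R:\mathbb R^n\to\mathbb R^n$ whose law depends only on $n,r,\beta$. For each $b\in[-\beta,\beta]^n$, it can be coupled with a vector $\zeta$ of independent signs with mean $b$, so that every multilinear $G$ of degree at most $r$ satisfies*
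$$\Pr[\operatorname{sign}G(\zeta)\ne\operatorname{sign}G(R(b))]\le3\beta^{\gamma_r}.$$

*Proof.* Put $c=36^{-r}/16$ and $\tau=c/(64r)$. Let $m\ge0$ be the largest integer with $\tau^m\ge2\beta$. Independently for each $j$, draw a uniform sign $u_j$ and a level $\ell_j\in\{0,\dots,m\}$ with $\Pr[\ell_j\ge i]=\tau^i$.

- If $\ell_j<m$, set $R(b)_j=\zeta_j=u_j$.
- If $\ell_j=m$, set $R(b)_j=b_j/\tau^m$, and let $\zeta_j$ be an independent sign with that mean.

The $\zeta_j$ are then independent with means $b_j$.

Let $\mathcal F_i$ reveal which $j$ have $\ell_j<i$, together with their levels and signs. Given $\mathcal F_i$, the other coordinates are independent with means $b_j/\tau^i\in[-\frac12,\frac12]$. Let $M_i$ and $V_i$ be the conditional mean and variance of $G(\zeta)$. By multilinearity, $M_m=G(R(b))$. Write $\mathbb E_i$ for expectation given $\mathcal F_i$, and let $i<m$.

*The variance contracts.* Given $\mathcal F_i$, expand $G=\sum_Sg_S\prod_{j\in S}\chi_j$, where the $\chi_j$ are the unrevealed coordinates, standardized. Then
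$$M_{i+1}=\sum_Sg_S\prod_{j\in S}\mathbb E_{i+1}\chi_j .$$
Given $\mathcal F_i$, the factors $\mathbb E_{i+1}\chi_j$ are independent and centered. Their variances are
$$1-\tau\,\frac{1-(b_j/\tau^{i+1})^2}{1-(b_j/\tau^i)^2}\ge1-\tau .$$
So $\operatorname{Var}(M_{i+1}\mid\mathcal F_i)\ge(1-\tau)^rV_i$, and the law of total variance gives
$$\mathbb E_iV_{i+1}\le r\tau V_i.\tag{1}$$

*The mean is often large.* Let $S_i=M_i^2+V_i$. By (1), $\mathbb E_iM_{i+1}^2\ge S_i/2$. By Jensen's inequality and (F3), $\mathbb E_iM_{i+1}^4\le36^rS_i^2$. The Paley–Zygmund inequality gives
$$\Pr[M_{i+1}^2\ge S_i/4\mid\mathcal F_i]\ge c.\tag{2}$$

*A potential.* Let $U_i=\min(1,8V_i/M_i^2)$, with $U_i=0$ when $V_i=0$. We claim that $\mathbb E_iU_{i+1}\le(1-c/2)U_i$. This is clear if $U_i=0$. If $U_i=1$, then (1) and (2) give
$$\mathbb E_iU_{i+1}\le1-c+32r\tau=1-c/2.$$
If $0<U_i<1$, Chebyshev's inequality bounds the conditional probability that $|M_{i+1}|<|M_i|/2$ by $4V_i/M_i^2=U_i/2$. Outside this event, $U_{i+1}\le32V_{i+1}/M_i^2$. By (1), $\mathbb E_iU_{i+1}\le(\frac12+4r\tau)U_i$, which proves the claim.

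By Chebyshev's inequality, the signs of $G(\zeta)$ and $M_m$ differ with probability at most $\mathbb EU_m\le(1-c/2)^m$. Define $\gamma_r$ by $\tau^{\gamma_r}=1-c/2$. Since $\tau^{m+1}<2\beta$, this probability is at most $(2\beta)^{\gamma_r}/(1-c/2)\le3\beta^{\gamma_r}$. ∎

### B.3 Proof of Theorem 2

**Lemma 3.** *Fix the training images, an orthogonal projection $P$, and $\rho>0$ with $\|X^{(j)}P\|\le\rho\sqrt d$ for all $j$. Define $\theta,\eta$ as in Theorem 2. Jointly with $W$ and the training labels $\mathbf y$, one can construct a random polynomial map $Y:\mathbb R^{d\times s}\to\mathbb R^n$ of degree at most $q$, independent of $PW$, such that every multilinear $G$ of degree at most $r$ satisfies*
$$\Pr[\operatorname{sign}G(\mathbf y)\ne\operatorname{sign}G(Y(PW))]\le\eta.$$

*Proof.* We may assume $\theta\le1/20$, since otherwise $\eta\ge1$. Put $L=\log(n/\varepsilon)>2$ and $U=PW$. Condition on $W-U$, which is independent of $U$.

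*The shifts are small.* The matrix $X^{(j)}U$ is centered Gaussian with expected squared norm at most $s\rho^2$. By Gaussian concentration, its norm exceeds $\rho\sqrt s(1+\sqrt{2L})$ with probability at most $e^{-L}$. Since $1+\sqrt{2L}\le3\sqrt L$, with probability at least $1-\varepsilon$ we have
$$\|X^{(j)}U/\delta\|\le\theta/\sqrt L\quad\text{for all }j.\tag{3}$$

*The label probabilities are analytic.* Let $\sigma_j$ be a least likely value of $h(X^{(j)}(W-U)+\delta Z)$. Let $B_j$ be the set of $Z$ giving this value, and put $\pi_j=\Pr[Z\in B_j]\le\frac12$. For $v\in\mathbb C^{k\times s}$, with $\cdot$ the bilinear dot product, define
$$F_j(v)=\mathbb E\big[\mathbf 1_{B_j}(Z)\,e^{v\cdot Z-v\cdot v/2}\big].$$
This function is entire, and $p_j(U):=\Pr[y_j=\sigma_j\mid W]=F_j(X^{(j)}U/\delta)$.

A Gaussian integral gives $\mathbb E|e^{v\cdot Z-v\cdot v/2}|^L\le e^{L^2\|v\|^2/2}$. By Hölder's inequality, for $\|v\|\le L^{-1/2}$,
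$$|F_j(v)|\le e^{1/2}\pi_j^{1-1/L}\le5\max(\pi_j,\varepsilon/n).\tag{4}$$

*Truncation.* Call $j$ *live* if $\pi_j\ge\varepsilon/n$. For live $j$, let $\tilde p_j$ be the degree-$q$ Taylor polynomial of $p_j$ at zero. Assume (3). By (4), $|p_j(\lambda U)|\le5\pi_j$ for all complex $|\lambda|\le1/\theta$. Cauchy's estimate bounds the degree-$l$ Taylor term by $5\pi_j\theta^l$. Therefore
$$|\tilde p_j(U)-\pi_j|\le6\theta\pi_j,\qquad|p_j(U)-\tilde p_j(U)|\le6\theta^{q+1}\pi_j.$$

Consider independent surrogate labels $\tilde y_j$ that equal $\sigma_j$ with probability $\tilde p_j(U)$ if $j$ is live, and with probability zero otherwise. For live $j$ we have $\tilde p_j(1-\tilde p_j)\ge0.245\pi_j$. The $\chi^2$ divergence of $y_j$ from $\tilde y_j$, and hence the Kullback–Leibler divergence, is thus at most $74\theta^{2q+2}$. For the other $j$, (4) gives $p_j\le5\varepsilon/n$. By Pinsker's inequality, given $W$, the total variation distance between $\mathbf y$ and $\tilde{\mathbf y}$ is at most
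$$5\varepsilon+7\sqrt n\,\theta^{q+1}.$$

*Construction of $Y$.* For live $j$, let $b_j(U)=\tilde p_j(U)/\pi_j-1$. This is a polynomial of degree at most $q$, bounded by $6\theta$ under (3). Mark each live $j$ independently with probability $2\pi_j$. Draw $R$ from Lemma 2 for the marked coordinates, with $\beta=6\theta$. Define
$$Y(U)_j=\begin{cases}\sigma_jR(b(U))_j&\text{if $j$ is marked,}\\-\sigma_j&\text{otherwise.}\end{cases}$$
The map $Y$ depends only on $W-U$, the marks and $R$, so it is independent of $U$.

When (3) holds, draw $\zeta$ as in Lemma 2 with mean $b(U)$. Set $\tilde y_j=\sigma_j\zeta_j$ for marked $j$, and $\tilde y_j=-\sigma_j$ otherwise. Since $2\pi_j(1+b_j)/2=\tilde p_j$, these labels have the surrogate law. Couple $\mathbf y$ to them optimally given $W$. When (3) fails, draw $\mathbf y$ from its true law.

Apply Lemma 2 conditionally on $W$ and the marks. The total probability that the signs disagree is at most
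$$6\varepsilon+7\sqrt n\,\theta^{q+1}+3(6\theta)^{\gamma_r}\le\eta.\qquad∎$$

*Proof of Theorem 2.* Fix the seed and apply Lemma 3 with $P=P_x$. The response $T=xW$ has independent $\mathcal N(0,xx^\top/d)$ columns, and $PW=x^+T$, where $x^+$ is the pseudoinverse. The polynomial $Q(t)=G(Y(x^+t))$ has degree at most $rq$. It is independent of $T$ and of the test noise, so $\operatorname{sign}Q(T)$ errs with probability at least $e_{rq}(xx^\top/d)$. The learner disagrees with it with probability at most $\eta$. ∎

### B.4 Proof of Theorem 3

Suppose the training images are $K$-sub-Gaussian and independent of a projection $P$ of rank at most $m$. Take a union bound over all training patches and an orthonormal basis of the range of $P$. With probability at least $1-\varepsilon$, we may then use
$$\rho=K\sqrt{km\log(2nkm/\varepsilon)/d}.\tag{5}$$
We take $\varepsilon=1/d$ and write $p=rq$.

**Part (a).** With $m=k$, (5) gives $\theta=d^{-1/2+o(1)}$. Since $\kappa<q+1$, we have $\eta\to0$. Average Theorem 2 over the images.

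**Part (b).** Choose $a\in(0,\frac12)$ with $(1-a)(q+1)>\kappa$. Draw $J=\lceil d^a\rceil$ independent labeled test images, and stack them into a $Jk\times d$ matrix $\mathbf x$. Given all images and the seed, apply Lemma 3 with $P=P_{\mathbf x}$. By (5), $\theta=d^{(a-1)/2+o(1)}$, so $\eta=d^{-\Omega(1)}$.

Let $T=\mathbf xW=(T_1,\dots,T_J)$. Except with probability $d^{-\Omega(1)}$, the $i$th prediction equals $\operatorname{sign}Q_i(T)$. The polynomials $Q_i$ have degree at most $p$ and are jointly independent of $T$ given the images. By (F5), we may treat $T$ as standard Gaussian at an expected total variation cost of $O(J/\sqrt d)$.

Fix the $Q_i$. Let $S$ be a uniformly random subset of $\lceil\sqrt J\rceil$ test indices. For $i\in S$, put
$$Q_i'=\mathbb E[Q_i\mid T_i,(T_j)_{j\notin S}].$$
Each Hermite monomial of $Q_i$ involves at most $p$ blocks. Given $i\in S$, each other block lies in $S$ with probability at most $|S|/J$. Averaging over such $S$ gives
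$$\mathbb E\|Q_i-Q_i'\|_{L^2}^2\le\frac{p|S|}{J}\|Q_i\|_{L^2}^2.$$
Apply (F1) and Chebyshev's inequality at the level $J^{-1/8}\|Q_i\|_{L^2}$. They show that $Q_i$ and $Q_i'$ have different signs with probability $J^{-\Omega(1)}$. For constant $Q_i$ the two polynomials are equal.

Given $S$ and $(T_j)_{j\notin S}$, the mistakes of the $Q_i'$, $i\in S$, are independent. Each has probability at least $e_p$. Their average $A'$ therefore satisfies $\mathbb E(e_p-A')_+\le|S|^{-1/2}$.

The learner's own fraction $A$ of mistakes on $S$ satisfies $\mathbb E|A-\mathrm{err}|\le|S|^{-1/2}$. Adding the replacement costs above gives
$$\mathbb E(e_p-\mathrm{err})_+\le d^{-2c}$$
for some $c>0$ and all large $d$, uniformly over learners. Markov's inequality proves (b).

**Part (c).** Write $w=W$, and let $\mathrm{He}_l$ be the monic Hermite polynomial. Fix $1\le l\le q$. The functions $\mathrm{He}_l(\langle v,t\rangle)$, for unit $v\in\mathbb R^k$, span the Hermite space of degree $l$. By nondegeneracy, there is a unit $v$ for which the continuous function
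$$c_l(\lambda)=\mathbb E[h(\lambda t+\delta Z)\,\mathrm{He}_l(\langle v,t\rangle)],\qquad t\sim\mathcal N(0,I_k),$$
has $c_l(1)\ne0$. For a fixed nonzero $u\in\mathbb R^k$, put $z=x^\top u$ and
$$H_{l,u}=\frac{\|z\|^l}{n\,c_l(1)}\sum_jy_j\,\mathrm{He}_l\big(v^\top X^{(j)}z/\|z\|\big).$$
This statistic is linear in the labels.

For standard Gaussians $g,g'$ with correlation $\alpha$, we have $\mathbb E[\mathrm{He}_l(g')\mid g]=\alpha^l\mathrm{He}_l(g)$. Hence, given $w$ and $x$,
$$\mathbb EH_{l,u}=\frac{c_l(\|w\|)}{c_l(1)\|w\|^l}\langle u,xw\rangle^l,\qquad\operatorname{Var}H_{l,u}\le\frac{l!\,\|z\|^{2l}}{n\,c_l(1)^2}.$$
In probability, $\|w\|\to1$ and $\|z\|^2=O(d)$. Since $l<\kappa$, it follows that $H_{l,u}-\langle u,xw\rangle^l\to0$ in probability.

Powers of linear forms span the homogeneous polynomials. So each monomial of degree at most $q$ in $xw$ has a consistent estimate that is affine in the labels. Each monomial of degree at most $rq$ is a product of $r$ such monomials. Thus, for any fixed nonzero $Q$ of degree at most $rq$, there is a $G$ of label degree $r$ with $G-Q(xw)\to0$ in probability.

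The law of $xw$ tends to $\mathcal N(0,I_k)$ in total variation, and the zero set of $Q$ is null. The expected error of $G$ therefore tends to the error of $Q$. The zero polynomial classifies like the constant $-1$, so it can be ignored. Let $Q$ approach the infimum $e_{rq}$ slowly enough as $d$ grows. ∎

### B.5 Proof of Theorem 4

**Lemma 4.** *For the strongest-response task and $p\le(\log k)/20$, we have $e_p\ge\frac12-O(k^{-1/24})$.*

*Proof.* Let $Q$ be a nonzero polynomial of degree at most $p$. Let $t\sim\mathcal N(0,I_k)$, and put $R=2\sqrt{\log k}$.

*A random coordinate rarely matters.* By (F2), $\|\nabla Q(t)\|\le k^{1/8}|Q(t)|$ except with probability $O(p^2k^{-1/8})$. When this holds, at most $k^{3/4}$ indices violate
$$|\partial_iQ(t)|\le k^{-1/4}|Q(t)|.\tag{6}$$
Now draw $i$ uniformly, and replace $t_i$ by a uniform point of $[-R/8,R/8]$. The density ratio is $O(e^{R^2/128})=O(k^{1/32})$, so (6) fails with probability $O(k^{-1/12})$.

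Let $u$ be $Q$ as a function of coordinate $i$ alone, and put $M=\sup_{[-R,R]}|u|$. Almost surely $M>0$. By Markov's inequality, for all $(i,t_{-i})$ outside a set of probability $O(k^{-1/12})$, we have $|u'|\le k^{-1/4}M$ on a subset of $[-R,R]$ of measure at least $R/8$. Then (F4) gives
$$\sup_{[-R,R]}|u'|\le64^pk^{-1/4}M\le k^{-0.04}M.$$
For large $k$ we have $2Rk^{-0.04}<1$, so $u$ has no zero in $[-R,R]$.

*The strongest coordinate rarely matters.* Let $i^\star=\arg\max_i|t_i|$. With respect to the law of $(i,t_{-i})$, the law of $(i^\star,t_{-i^\star})$ has density
$$k\Pr_{g\sim\mathcal N(0,1)}\big[|g|>\max_{j\ne i}|t_j|\big].$$
This density is distributed as $k$ times the minimum of $k-1$ independent uniform variables, so its second moment is at most $2$. By Cauchy–Schwarz, $(i^\star,t_{-i^\star})$ lies in the exceptional set with probability $O(k^{-1/24})$. Also $|t_{i^\star}|\le R$ except with probability $2/k$.

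Negating $t_{i^\star}$ therefore preserves $\operatorname{sign}Q$ with probability $1-O(k^{-1/24})$. This operation preserves the law of $t$ and reverses $h_\star$. Hence $\operatorname{sign}Q$ disagrees with $h_\star$ with probability at least $\frac12-O(k^{-1/24})$. By Lemma 1, the noise changes the label with probability at most $k^2\delta=1/k$. ∎

*Proof of Theorem 4.* Take $q=\lfloor(\log k)/(20r)\rfloor$ and $\varepsilon=1/d$. Then $n\le d^{(q+1)/2}$ and $\log n=O(\log^2d)$. By (5) with $m=k$, for large $d$,
$$\theta\le k^4d^{-1/2+o(1)}\le d^{-0.29}.$$
Thus $\sqrt n\,\theta^{q+1}\le d^{-0.04(q+1)}$, and $\eta\to0$. Theorem 2, (F5) and Lemma 4 give
$$\mathbb E\,\mathrm{err}\ge e_{rq}-C\,\mathbb E\|xx^\top/d-I\|-o(1)\ge\tfrac12-o(1).\qquad∎$$

### B.6 Proof of Theorem 5

The usual dimension argument works in $L^2$, which does not control signs. We apply it instead to the derivatives of the features at a single point. Condition on $V$, and put $q=\lfloor\kappa\rfloor$ and $D=\lfloor d^c\rfloor$, with $c\le1/4$ chosen below.

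**Projections of filter tensors.** Let $X$ be a Gaussian image. Let $\Pi_l$ be the orthogonal projection onto $\{\nabla^lf(X):f\in V\}$. It has rank at most $d^\kappa$ and is independent of $W$. Let $\mathbf e_i$ be the standard basis of $\mathbb R^k$, and let $w_1,\dots,w_s$ be the columns of $W$. Consider the $(ks)^l$ tensors
$$B=\bigotimes_{m=1}^l\mathbf e_{i_m}w_{j_m}^\top .$$
We bound $\mathbb E\|\Pi_lB\|^2$ in two ways.

First, let $B^\circ$ keep the entries of $B$ whose $l$ indices in $\{1,\dots,d\}$ are distinct. These entries are multilinear Gaussian monomials of variance $d^{-l}$, and each monomial occurs at most $l!$ times. So $\mathbb E\langle S,B^\circ\rangle^2\le l!\,d^{-l}$ for every unit tensor $S$. There are at most $l^2d^{l-1}$ other nonzero entries, each with second moment at most $(2l/d)^l$. Hence
$$\mathbb E\|\Pi_lB\|^2=O_l(d^{\kappa-l}+d^{-1}).\tag{7}$$

Second, let $B'$ be an independent copy of $B$, and let $w,w'$ be independent filters. For $l\le d$, Hölder's inequality gives
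$$\|\mathbb E\,B\otimes B\|^2=\mathbb E\langle B,B'\rangle^2\le\mathbb E\langle w,w'\rangle^{2l}\le(6l/d)^l.$$
This also bounds the squared operator norm of the second-moment matrix of $B$. Therefore
$$\mathbb E\|\Pi_lB\|^2\le d^\kappa(6l/d)^{l/2}.\tag{8}$$

Let $N_l$ be the sum of $\|\Pi_lB\|$ over the $(ks)^l$ tensors. Use (7) for $q<l<8\kappa$. For $8\kappa\le l\le D$, use (8), which is then at most $d^{-l/8}$ for large $d$. We obtain $a=a(\kappa)>0$ such that $\mathbb EN_l\le d^{-al}$ for all $q<l\le D$ and large $d$.

Take $c=\min(1/4,a/10)$ and define
$$\Xi=\sum_{l=q+1}^D(4D^4\log d)^lN_l .$$
Then $\mathbb E\,\Xi\le2d^{-a/2}$ for large $d$. So with probability $1-o(1)$, $W$ satisfies both
$$\Pr_X[\Xi>d^{-a/4}]=o(1)\qquad\text{and}\qquad\|W^\top W-I\|\le d^{-1/4}.$$
These conditions do not involve $f$. Fix such a $W$ and any nonzero $f\in V$; the case $f=0$ is immediate. All bounds below are uniform in $f$.

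**Resampling the responses.** Let $T=XW$, and let $T'$ be a copy of $T$ independent of $X$. Define
$$\phi(t)=f\big(X+(t-T)(W^\top W)^{-1}W^\top\big).$$
At $t=T'$, the argument of $f$ is a Gaussian image with response $T'$. The error of $f$ is therefore $\Pr[\operatorname{sign}\phi(T')\ne h(T'+\delta Z)]$.

Let $Q$ be the degree-$q$ Taylor polynomial of $\phi$ at $T$. It is independent of $T'$, and $Q(T)=f(X)\ne0$ almost surely.

By (F2) with $\Lambda=D^4$ and a union bound, $\|\nabla^lf(X)\|\le D^{4l}|f(X)|$ for all $l$, except with probability $O(1/D)$. With probability $1-o(1)$ we also have $\|T\|,\|T'\|\le\log d$. The entries of $(T'-T)(W^\top W)^{-1}$ are then at most $4\log d$ in absolute value.

Expand each Taylor term in the tensors $B$, and use $\langle\nabla^lf(X),B\rangle=\langle\nabla^lf(X),\Pi_lB\rangle$. With probability $1-o(1)$, this gives
$$|\phi(T')-Q(T')|\le\Xi\,|Q(T)|\le O\big(d^{-a/4}\log^qd\big)\,\|Q\|_{L^2}.$$
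Here the norm is taken under the law of $T'$. The last step uses the equivalence of norms on polynomials of degree at most $q$ in $ks$ variables.

By (F1), or directly if $q=0$, the signs of $\phi(T')$ and $Q(T')$ agree with probability $1-o(1)$. By (F5), the law of $T'$ is within $o(1)$ of the standard Gaussian. Since $Q$ is independent of $T'$, its sign errs with probability at least $e_q-o(1)$. ∎
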